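# Two Competing Arms Suffice: Robust Bandit Algorithms with Top Performance in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit model of online labor markets in which each of $k$ arms is an agent who can degrade her reward, or improve it at a cost up to a personal maximum. Esmaeili, Shin, and Slivkins showed that standard algorithms earn the top revenue $M_{\rm top}n-o(n)$ over $n$ rounds in every equilibrium, provided that many agents can reach the top level and that agents cannot observe each other. We show that two top agents are enough, and we replace the $o(n)$ loss by far smaller quantities. If $M_{\rm top}$ is public, the loss in every Nash equilibrium is bounded independently of $n$, whatever the agents observe. If it is private and agents cannot observe each other, an index algorithm loses $O(k\log n)$, which is optimal. For arbitrary monotone costs, every approximate equilibrium yields the second highest break-even level. All our algorithms are robust: under any behavior, they compete with the best honest agent.

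## 1 Introduction

A platform that assigns tasks to workers can reward good work with more work. It would like competition to push the workers to their best performance, and it would like a fallback guarantee in case they behave irrationally. Esmaeili, Shin, and Slivkins (2025), henceforth ESS, formalized these goals as *performance incentivization* and *robustness*. In their model arm $i$ has mean reward $\mu_i$ and can raise its reward as far as $M_i$. The largest of these maxima, $M_{\rm top}$, is shared by $k_{\rm top}$ arms.

A platform cannot choose which equilibrium is played, so the strongest result of ESS is the one about all equilibria (their Theorem 5.7). It excludes equilibria that lose a constant fraction of $M_{\rm top}n$, for a class of algorithms containing UCB. It requires that arms see only their own history and that, for a constant $\delta>0$,

$$k_{\rm top}>\frac{2(1+\delta)}{\min_{i:\,M_i=M_{\rm top}}(1+\mu_i-M_{\rm top})}.\tag{1}$$

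This condition never holds for two top arms, and the number it demands is unbounded as top performance becomes expensive. When $M_{\rm top}$ is private, ESS exhibit one good equilibrium and do not exclude bad ones.

In this paper we remove condition (1), the restriction on observations, and the need to know $M_{\rm top}$. Our main tool is an index that can never increase. An arm that lets its index fall below some level allows a rival to take all remaining tasks by performing at that level. Two rivals cannot both be compensated for passing up this opportunity, so low performance unravels.

## 2 Related Work

The closest work is ESS, whose model and objectives we adopt. They also treat nonlinear costs when every arm profits from performing at its maximum. Without that assumption, they show that their top performance profile can fail to be an equilibrium.

Braverman et al. (2019) study arms that keep part of their reward. They show that adversarial no-regret algorithms admit collusive approximate equilibria with sublinear revenue. Our algorithms escape this result because their fallback guarantee refers only to honest arms. Braverman et al. also give a second price mechanism that retains the winner for as long as she delivers the price, and our offers borrow this device. Ben Yahmed, Calauzènes, and Perchet (2024) use payments to obtain $O(\sqrt{kn\log n})$ and gap-dependent logarithmic regret against the second highest mean, in a truthful equilibrium. Feng, Parkes, and Xu (2020) and Kleine Buening et al. (2024a,b) give guarantees under all strategies or all Nash equilibria, for arms that seek only pulls or clicks.

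Several of our techniques have precedents. Minimizing confidence bounds over windows comes from RAW-UCB for rotting bandits (Seznec et al. 2020). Our bounds adapt to the spread of the data, in the spirit of Audibert, Munos, and Szepesvári (2009). Viewing an index policy as a merge of nonincreasing sequences goes back at least to Weber (1992). Summing upward deviations over bidders is the method of Bergemann, Brooks, and Morris (2017) for first price auctions; see also Feldman, Lucier, and Nisan (2016). Our contribution is to make these deviations available inside a robust bandit algorithm, for unknown nonlinear costs, with errors small enough to give logarithmic and bounded loss.

## 3 Model, Objectives, and Main Results

### 3.1 Model Details

**Reward Modification:** There are $k\ge2$ arms and $n$ rounds. Arm $i$ has a *cap* $M_i\in(0,1]$ and a distribution $\mathcal D_i$ on $[0,M_i]$ with mean $\mu_i$. In round $t$ the principal pulls an arm $I_t$. This arm sees a fresh reward $r_t\sim\mathcal D_{I_t}$ and chooses an *output* $x_t\in[0,M_{I_t}]$. The principal sees only $x_t$. The two largest caps, counted with multiplicity, are $M_{\rm top}\ge M_{\text{top-1}}$. An arm with cap $M_{\rm top}$ is a *top arm*.

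**Utility:** A pulled arm $i$ earns $1-f_i(x_t-r_t)$. The cost $f_i:[-1,1]\to\mathbb R$ is nondecreasing, satisfies $f_i(0)=0$, and is unknown to the principal. The utility $u_i$ is the expected total payoff. The main model of ESS has *linear costs*, $f_i(c)=c$. Let $B\ge1$ bound every $f_i(1)-f_i(-1)$. The constants in our revenue guarantees depend only on $B$.

**Honest Agents:** An honest arm always chooses $x_t\ge r_t$. Let $\mu^*_{\mathcal H}$ be the largest mean of an honest arm, or $0$ if there is none. Unlike ESS, we do not assume that honest arms reveal their caps.

**Observations:** Before play, arms may receive arbitrarily correlated signals that are independent of the rewards. Under *blind* observations, an arm sees only its signal, its own history, and the principal's messages to it. Under *open* observations, it may also see any other part of the past.

**Break-Even Levels and Margins:** A *policy* for arm $i$ is a randomized rule mapping a reward to a feasible output. For $y\in[0,M_i]$ let

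$$\phi_i(y)=\sup\{\mathbb E[1-f_i(x-r)]:\ \text{policies with }\mathbb E[x]\ge y\}.$$

The *break-even level* of arm $i$ is $V_i=\sup\{y\le M_i:\phi_i(y)>0\}$. A top arm has *margin* $\gamma\in(0,1]$ if $\phi_i(y)/(M_{\rm top}+\gamma-y)$ is nondecreasing on $[0,M_{\rm top}]$.

If $f_i$ is $K$-Lipschitz, every positive $\gamma\le\min\{1,\phi_i(M_{\rm top})/K\}$ is a margin (Fact A.1). With linear costs, $V_i=M_i$ and every positive $\gamma\le1+\mu_i-M_{\rm top}$ is a margin. This is the quantity that appears in (1).

### 3.2 Mechanism Design Objective and Equilibria

The revenue under a strategy profile $S$ is $P(n,S)=\mathbb E[\sum_t x_t]$. Arm $i$ *$\epsilon$-best responds* if no feasible deviation raises $u_i$ by more than $\epsilon$. If all arms do so, $S$ is an *$\epsilon$-equilibrium*. We write $S^*$ for the profile in which every arm always outputs its cap.

Utilities are $O(n)$, so the asymptotic equilibria of ESS are $o(n)$-equilibria. Our guarantees need only two arms to $\epsilon$-best respond, and the other arms may behave arbitrarily. Statements involving $o(n)$ refer to a fixed instance.

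### 3.3 Robustness Objective

A mechanism is *robust* if $P(n,S)\ge\mu^*_{\mathcal H}n-o(n)$ on every instance and for every profile $S$.

### 3.4 Main Results

- **Robustness (Section 4):** Our algorithms earn at least $\mu^*_{\mathcal H}n-O(\sqrt{kn\log n})$ under every profile.
- **Public-Information Setting (Section 5):** With two top arms of fixed margin, every $\epsilon$-equilibrium earns $M_{\rm top}n-O(\epsilon+k\log^5k)$, even under open observations.
- **Private-Information Setting (Section 6):** Without knowledge of $M_{\rm top}$, the loss is $O(\epsilon+k\log n)$ under blind observations. For arbitrary caps, costs and observations, we earn the second highest break-even level per round, up to a total loss of $O(\sqrt{\epsilon n})+\tilde O(\sqrt{kn})$.
- **Limits of Robust Mechanisms (Section 7):** With linear costs, on every instance, our worst equilibrium matches the best equilibrium of any robust mechanism up to $o(n)$. The loss $k\log n$ is unavoidable with private information.

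All proofs are in the appendix.

## 4 Obtaining a Robust Bandit Mechanism

The UCB index uses the average of an arm's whole history, so an arm can live off its early work. We test every stretch of the history separately. Let $\Lambda=12\ln(2n)$.

**Definition 4.1 (Support and Index).** A finite sequence $W$ of outputs *supports* a level $p$ if

$$\sum_{x\in W}(p-x)\ \le\ \Lambda+2\sqrt{\Lambda\sum_{x\in W}(x-p)_+}\,.\tag{2}$$

A *window* of arm $i$ is a block of consecutive outputs in its history. The *index* $\lambda_i$ is the largest level supported by all its windows. Before the first pull, $\lambda_i=\infty$.

The index is nonnegative and never increases. The tolerance in (2) grows only with outputs above $p$. At $p=M_{\rm top}$ there are no such outputs, so the tolerance is logarithmic.

> **Algorithm 1: Ratchet.** In each round, pull the arm with the largest index. Break ties toward the lowest-numbered arm.

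Under open observations a rival can react to a deviation. We protect the deviating arm by means of offers. To make an *offer at price $q$*, the principal tells the arm $q$ and pulls it until its average output during the offer falls below $q$. At that point the arm *loses* the offer.

> **Algorithm 2: Ratchet+Offers.** Set $q=1$ and repeat the following *stage* until the horizon ends.
> 1. While some index is at least $q$, pull arms as in Ratchet. Only these *ordinary* pulls enter the indices.
> 2. Make an offer at price $q$ to arms $1,\dots,k$ in turn.
> 3. If $N$ rounds remain, decrease $q$ by $\sqrt{k/N}$.

**Theorem 4.2.** For arbitrary costs, observations and profiles, both algorithms satisfy $P(n,S)\ge\mu^*_{\mathcal H}n-O(\sqrt{kn\Lambda})$.

## 5 Public-Information Setting

Here the principal knows $M_{\rm top}$, but not which arms can reach it.

> **Algorithm 3: Top-Offer.** Make an offer at price $M_{\rm top}$ to each arm in turn. If all offers are lost and $N\ge1$ rounds remain, announce $N$ and run Ratchet+Offers afresh with horizon $N$.

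**Theorem 5.1.** Top-Offer satisfies the bound of Theorem 4.2. If two top arms with margin $\gamma$ both $\epsilon$-best respond, then even under open observations

$$P(n,S)\ \ge\ M_{\rm top}\,n-O\!\left(\frac{\epsilon+k\ln^5(2k/\gamma)}{\gamma}\right).$$

**Proof Sketch and Interpretation.** Each of the two arms could have kept all $N$ remaining rounds. In the fallback they must share those rounds, and by Theorem 6.2 below they still deliver nearly top performance. Entering the fallback is therefore worthwhile only if $\mathbb E[N]$ is bounded. The margin, which dictates the market size in (1), now affects only an additive constant in exact equilibrium.

## 6 Private-Information Setting

From now on the principal knows only $k$ and $n$.

### 6.1 Logarithmic Loss with Two Top Arms

**Theorem 6.1.** Run Ratchet under blind observations. If two top arms with margin $\gamma$ both $\epsilon$-best respond, then

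$$P(n,S)\ \ge\ M_{\rm top}\,n-O\!\left(\frac{\epsilon+k\Lambda\ln^4(4/\gamma)}{\gamma}\right).$$

**Proof Sketch.** Let $h(b)$ be the expected number of rounds in which all indices are below $b$. Either arm can capture all these rounds by holding its index at $b$. Adding the two incentive constraints bounds $h(b)$ by its values at lower levels. The error from the confidence bounds is about $\sqrt{k\Lambda h(b)}$. Since it scales with $h(b)$ rather than $n$, the recursion absorbs it.

### 6.2 Arbitrary Caps, Costs, and Observations

**Theorem 6.2.** Run Ratchet under blind observations, or Ratchet+Offers under open observations. For arbitrary costs, if distinct arms $i$ and $j$ both $\epsilon$-best respond, then

$$P(n,S)\ \ge\ \min\{V_i,V_j\}\,n-O\!\left(\sqrt{\epsilon n}+\sqrt{kn}\,\Lambda^{5/2}\right).$$

No margin, convexity or continuity is needed, and an arm may lose utility by performing at its cap. With linear costs, Theorems 4.2 and 6.2 show that every $o(n)$-equilibrium earns at least

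$$\max\{\mu^*_{\mathcal H},M_{\text{top-1}}\}\,n-o(n).\tag{3}$$

### 6.3 Existence of Equilibria

For general costs, ESS restrict rewards and outputs to a finite set. The proofs of Theorems 4.2, 5.1, 6.1 and 6.2 apply unchanged to any such set that contains the caps. The game without signals is then finite, so exact Nash equilibria exist. For unrestricted outputs we have the following.

**Theorem 6.3.** Assume linear costs.

1. If $k_{\rm top}\ge2$, then $S^*$ is a $1$-equilibrium of Top-Offer and a $(1+\Lambda)$-equilibrium of Ratchet.
2. Ratchet and Ratchet+Offers have $o(n)$-equilibria on every instance.

## 7 Limits of Robust Mechanisms

This section assumes linear costs and blind observations. The first result shows that (3) is optimal on every instance. Braverman et al. (2019) proved a worst-case bound of this kind in their model.

**Theorem 7.1.** Every $o(n)$-equilibrium of a robust mechanism has revenue at most $\max\{\mu^*_{\mathcal H},M_{\text{top-1}}\}\,n+o(n)$.

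Next, the loss in Theorem 6.1 has the optimal order in $k$ and $n$. Knowledge of $M_{\rm top}$ thus separates bounded loss from logarithmic loss.

**Theorem 7.2.** Fix $k\ge3$ and $c\in(0,1)$. Suppose that a mechanism knows only $k$ and $n$, and always earns at least $\mu^*_{\mathcal H}n-O(n^{1-c})$. There is an instance with two top arms of margin $1/2$ on which every profile satisfies

$$P(n,S)\le M_{\rm top}\,n-(c/8-o(1))(k-2)\log_2n.$$

When $k_{\rm top}=1$, the equilibrium of Theorem 6.3 requires the top arm to know $M_{\text{top-1}}$. The second price mechanism of ESS has the advantage that each arm's prescribed strategy depends only on its own characteristics. This advantage cannot be combined with a guarantee for all $o(n)$-equilibria.

**Theorem 7.3.** Suppose that a robust mechanism knows only $k$ and $n$, and prescribes to each arm a strategy depending only on that arm's characteristics. Suppose the prescribed profile is always an $o(n)$-equilibrium with revenue at least $M_{\text{top-1}}n-o(n)$. Then for every $\eta\in(0,1/2)$, some instance with $M_{\text{top-1}}=1/2$ has an $o(n)$-equilibrium with revenue at most $\eta n+o(n)$.

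## Appendix A: Omitted Proofs

### A.1 Policies and Windows

**Fact A.1.**

(a) The function $\phi_i$ is concave and nonincreasing, and $\phi_i(0)\ge1$.

(b) If $0<w\le V_i$, then $\phi_i(y)/(w-y)$ is nondecreasing on $[0,w)$.

(c) A top arm with $K$-Lipschitz cost has every margin $0<\gamma\le\min\{1,\phi_i(M_i)/K\}$.

(d) Select some pulls of arm $i$, deciding on each before its reward is drawn. Let $T>0$ be their expected number and $X$ their expected total output. Their expected total payoff is at most $T\phi_i(X/T)$.

*Proof.* (a) Policies can be mixed, the constraint tightens as $y$ grows, and the policy $x=r$ earns $1$.

(b) For $y<y'<w'<w$ we have $\phi_i(w')>0$. Concavity gives $\phi_i(y')\ge\frac{w'-y'}{w'-y}\phi_i(y)$. Let $w'\uparrow w$.

(c) Replacing the output by $M_i$ with a suitable probability raises the mean by any feasible amount $d$, at cost at most $Kd$. So $\phi_i$ is $K$-Lipschitz. Extend it linearly beyond $M_i$ to reach $0$ at $M_i+\gamma$. The new slope is at most $-K$, so the extension is concave. The argument for (b) now applies with $w=M_i+\gamma$.

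(d) Consider the probability measure $A\mapsto\frac1T\mathbb E\sum_t\mathbf 1\{t\text{ is selected},\,(r_t,x_t)\in A\}$. Its first marginal is $\mathcal D_i$, so it defines a policy. That policy has mean output $X/T$. ∎

Two properties follow directly from (2).

- **(S1)** Support is preserved by raising outputs or lowering the level.
- **(S2)** If $W$ supports $p$, so does $W$ followed by a block whose average is at least $p$. This includes the case of empty $W$.

**Lemma A.2.** Let $y_1,\dots,y_n$ be i.i.d. in $[0,1]$ with mean $\mu$. With probability at least $1-1/n$, all windows of this sequence support $\mu$.

*Proof.* For a fixed window let $D=\sum(\mu-y_s)_+$ and $F=\sum(y_s-\mu)_+$. Condition (2) is equivalent to $\sqrt D\le\sqrt F+\sqrt\Lambda$. The sums $D$ and $F$ have the same mean $m$. Failure implies $\sqrt D>\sqrt m+\sqrt\Lambda/2$ or $\sqrt F<\sqrt m-\sqrt\Lambda/2$. By Theorem B.1 and a union bound, some window fails with probability at most $2n^2e^{-\Lambda/4}\le1/n$. ∎

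We call all pulls of Ratchet ordinary.

**Lemma A.3.** Suppose that $s$ consecutive ordinary pulls of arm $i$ each begin with $\lambda_i\ge p$, where $p\in[0,1]$. Their outputs satisfy

$$\sum(p-x)\le1+\Lambda+2\sqrt{\Lambda s(M_i-p)_+}\,.$$

*Proof.* The first $s-1$ outputs support $p$. The last output adds at most $1$ to the sum. ∎

### A.2 Levels and Robustness

For a level $b\le1$, define a time $\tau(b)$ as follows.

- For Ratchet, $\tau(b)$ is the last round that begins with some index at least $b$.
- For Ratchet+Offers, $\tau(b)$ is the end of the first stage with price at most $b$, or $n$ if the horizon ends earlier.

Put $\tau(\infty)=0$ and $N(b)=n-\tau(b)$. In both cases $\tau$ is nonincreasing, and $\tau(b)=n$ for $b\le0$ because indices are nonnegative. Whether $t>\tau(b)$ is determined before $r_t$ is drawn.

**Lemma A.4.** Let $p\le1$ and $p<b$, where $b\le 1$ or $b=\infty$. For every set $\mathcal I$ of arms and every realization,

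$$\sum_{\tau(b)<t\le\tau(p),\ I_t\in\mathcal I}(p-x_t)\ \le\ O\!\left(k\Lambda+\sqrt{k\Lambda N(b)}\right).$$

*Proof.* Write $N=N(b)$. The claim is trivial if $p\le0$ or $N=0$. For Ratchet, apply Lemma A.3 to each arm and use Cauchy–Schwarz.

For Ratchet+Offers, the rounds in question form consecutive stages, the last of which may be cut off by the horizon. All but the last have prices in $(p,1]$, and successive prices differ by at least $\sqrt{k/N}$. So there are at most $2+\sqrt{N/k}$ stages.

Let $p'$ be the minimum of $p$ and the last price. If $p'<p$, the preceding price exceeded $p$. Hence $p-p'\le\sqrt{k/N'}$, where $N'\le N$ rounds remained when the last stage began. Replacing $p$ by $p'$ in that stage therefore changes the sum by at most $\sqrt{kN}$.

After this replacement, each offer contributes at most $1$, for a total of at most $2k+\sqrt{kN}$. For the ordinary pulls, apply Lemma A.3 to each arm twice: at level $p$ before the last stage, and at level $p'$ within it. If $p'\le0$, the latter contribution is nonpositive. Cauchy–Schwarz finishes the proof. ∎

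**Proof of Theorem 4.2.** Assume there is an honest arm, since otherwise the claim is trivial. The rewards at the ordinary pulls of the best honest arm are i.i.d., and its outputs are at least these rewards. By Lemma A.2 and (S1), its index stays at least $\mu^*_{\mathcal H}$ with probability at least $1-1/n$. On this event $\tau(\mu^*_{\mathcal H})=n$. Lemma A.4 with $b=\infty$ bounds the expected loss by $O(k\Lambda+\sqrt{k\Lambda n})$. This proves the claim if $k\Lambda\le n$, and otherwise the claim is trivial. ∎

### A.3 The Holding Deviation

In this subsection and the next, we run Ratchet under blind observations or Ratchet+Offers under open observations. The quantities $\tau$ and $N$ refer to the original profile $S$. Let $U_i(b)$ be the expected payoff of arm $i$ in the rounds after $\tau(b)$.

**Lemma A.5.** Suppose that arm $i$ $\epsilon$-best responds, $0<b<b'\le M_i$, and $\phi_i(b')>0$. Then

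$$\phi_i(b')\,\mathbb E[N(b)]\ \le\ U_i(b)+\epsilon+\frac{2B}{b'-b}.$$

If instead $b=b'=M_i$, the same holds with $B$ as the last term.

*Proof.* Call an output of arm $i$ *fatal* in the following cases.

- Under Ratchet, it would take $\lambda_i$ below $b$.
- Under Ratchet+Offers, it would lose the first offer at a price at most $b$ that arm $i$ receives.

The arm can recognize fatal outputs. The output $M_i$ is never fatal, by (S2) or by the definition of an offer.

Fix a policy $\pi$ with mean output at least $b'$ and expected payoff $\psi>0$. The deviation follows $S_i$ until $S_i$ prescribes a fatal output. At that pull, called the *switch*, it outputs $M_i$. At every later pull it draws a *proposal* from $\pi$ and outputs it, unless the proposal is fatal, in which case it outputs $M_i$. We call the switch and these replacements *corrections*.

*Step 1: comparing the plays.* Couple the original and deviating plays. We claim that:

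1. Arm $i$ receives the same pulls in both, up to and including the switch.
2. In the original play, its later pulls are exactly its pulls after $\tau(b)$.
3. In the deviating play, it receives at least $N(b)$ later pulls.

Under Ratchet+Offers, the plays agree until the switch. Originally the arm then waits until the stage ends, at $\tau(b)$. After deviating, it keeps all remaining rounds. If the switch never occurs, then $N(b)=0$.

Under Ratchet, fix all signals, private coins, and each arm's sequence of rewards. Observations are blind, so each arm's sequence of outputs does not depend on the other arms' strategies. Label each potential pull by the arm's index just before it. Labels are nonincreasing along each arm. Thus Ratchet executes the first $n$ potential pulls in order of decreasing label, with ties ordered by arm and then by pull number.

The deviation changes only the labels of arm $i$'s pulls after the switch. These were below $b$, which gives claim 2, and they are now at least $b$. They still follow the arm's earlier pulls, whose ranks are unchanged, which gives claim 1. If $N(b)>0$, exactly $n-N(b)$ of the other potential pulls have labels at least $b$. The deviating play executes only labels at least $b$, which gives claim 3.

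*Step 2: counting corrections.* If $b=b'=M_i$, the switch is the only correction. Otherwise let $\eta=b'-b$, and extend the proposals to an infinite i.i.d. sequence $y_1,y_2,\dots$. Let $\mathcal C$ be the event that all windows of the first $n$ proposals support $b$. By Lemma A.2 and (S1), $\Pr(\mathcal C)\ge1-1/n$.

Call a correction *safe* if all partial sums of $y_s-b$, starting just after it, are nonnegative. By Theorem B.2, each correction is safe with conditional probability at least $\eta$.

On $\mathcal C$, a safe correction is the last one. Under Ratchet+Offers this holds because the price is at most $b$. Under Ratchet, consider outputting the subsequent proposals unchanged. A new window either consists of proposals only, and supports $b$ by $\mathcal C$, or it extends a window ending at the correction, and supports $b$ by (S2). So no later proposal is fatal.

The expected number of safe corrections is therefore at most $1+n\Pr(\mathcal C^c)\le2$. Hence the expected number of corrections is at most $2/\eta$.

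*Step 3: the gain.* Each pull is chosen before its reward and proposal are drawn. So the proposals earn at least $\psi\,\mathbb E[N(b)]$ in expectation. Each correction costs at most $B$, and the arm gives up $U_i(b)$. The net gain is at most $\epsilon$. Let $\psi\to\phi_i(b')$. ∎

### A.4 Unraveling

**Lemma A.6.** Let $0<\gamma\le1$ and $\gamma<w\le2$. Suppose that each of two arms $\epsilon$-best responds, has $M_i\ge w-\gamma$, and has $\phi_i(y)/(w-y)$ nondecreasing on $[0,w-\gamma]$. Then some $b\in[w-2\gamma,w-\gamma]$ satisfies

$$\mathbb E\sum_{t>\tau(b)}(b-x_t)\le O(\Delta),\qquad\text{where }\ \Delta=\frac{\epsilon+k\Lambda\ln^4(4/\gamma)}{\gamma}.$$

If both caps equal $w-\gamma$, one can take $b=w-\gamma$.

*Proof.* Set

$$\ell=\ln(4/\gamma),\qquad\theta=\frac1{10\ell},\qquad z_j=\gamma(1+\theta)^j,\qquad b_j=w-z_j.$$

Let $J$ be the first index with $b_J\le0$. Then $\theta<1/10$, $J\le3\ell/\theta$, and $z_j<2$ for $j<J$. Let $j_0=0$ if both caps equal $b_0$, and let $j_0=1$ otherwise. We take $b=b_{j_0}$. If $j_0=J$, the sum is empty, so assume $j_0<J$. Define

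$$h_j=\mathbb E[N(b_j)],\qquad g_j=z_jh_j,\qquad G_j=\sum_{l=j}^{J-1}g_l,\qquad s_j=\epsilon+\frac{k\Lambda}{\theta^3z_j}.$$

Note that $h_J=G_J=0$.

*Step 1: outputs below a level.* Let $T_l(\mathcal I)$ be the expected number of pulls of arms in $\mathcal I$ during $(\tau(b_l),\tau(b_{l+1})]$. Put $A_j(\mathcal I)=\sum_{l=j}^{J-1}z_{l+1}T_l(\mathcal I)$. This is additive in $\mathcal I$, and

$$A_j([k])=\sum_{l=j}^{J-1}z_{l+1}(h_l-h_{l+1})=(1+\theta)G_j-G_{j+1}=g_j+\theta G_j.\tag{4}$$

Apply Lemma A.4 to the $l$-th interval. By Jensen's inequality and AM–GM, its expected error term is

$$O\big(k\Lambda+\sqrt{k\Lambda h_l}\big)\le\theta^2g_l+O\!\left(\frac{k\Lambda}{\theta^2z_l}\right).$$

Since $\sum_{l\ge j}1/z_l\le2/(\theta z_j)$, summing gives

$$\mathbb E\sum_{t>\tau(b_j),\ I_t\in\mathcal I}(w-x_t)\le A_j(\mathcal I)+e_j,\qquad e_j=\theta^2G_j+Cs_j,\tag{5}$$

for an absolute constant $C$.

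*Step 2: incentive constraints.* Fix $j_0\le j<J$ and one of the two arms, $i$. Let $b'=b_{j-1}$ if $j\ge1$, and let $b'=b_0$ if $j=0$. Put $\kappa=\phi_i(b')/(w-b')$. By hypothesis, $\kappa\ge\phi_i(0)/w\ge1/2$. The hypothesis and the monotonicity of $\phi_i$ also give

$$\phi_i(y)\le\kappa\,(w-\min\{y,b'\})\qquad\text{for all }y\in[0,M_i].$$

Let $T$ and $X$ be the expected number and total output of arm $i$'s pulls after $\tau(b_j)$. Fact A.1(d) yields

$$U_i(b_j)\le\kappa\max\{wT-X,\ (w-b')T\}\le\kappa\,\big(A_j(\{i\})+e_j\big).$$

The last step uses (5) for the first term, and $w-b'\le z_{l+1}$ for $l\ge j$ for the second.

Apply Lemma A.5 with levels $b_j$ and $b'$, and divide by $\kappa$. We have $w-b'\ge z_j/(1+\theta)$, and $b'-b_j=\theta z_j/(1+\theta)$ when $j\ge1$. Hence

$$\frac{g_j}{1+\theta}\le A_j(\{i\})+\theta^2G_j+O(s_j).$$

Add this inequality for the two arms and use (4):

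$$\frac{1-\theta}{1+\theta}\,g_j\le\theta(1+2\theta)G_j+O(s_j).$$

For $\theta\le1/10$ we have $(1+2\theta)(1+\theta)/(1-\theta)\le1+5\theta$. So, with $\rho=\theta+5\theta^2$,

$$g_j\le\rho\,G_j+O(s_j).\tag{6}$$

*Step 3: solving the recursion.* As $g_j=G_j-G_{j+1}$, inequality (6) says that $(1-\rho)G_j\le G_{j+1}+O(s_j)$. We have $(1-\rho)(1+\theta)\ge1-7\theta^2$ and $J\theta^2\le3/10$. Therefore $(1-\rho)^{-(j+1)}=O((1+\theta)^j)=O(z_j/\gamma)$ for $j<J$. Iterating from $G_J=0$ gives

$$G_{j_0}=O\Big(\frac1\gamma\sum_{j<J}z_js_j\Big)=O\Big(\frac{\epsilon}{\gamma\theta}+\frac{Jk\Lambda}{\gamma\theta^3}\Big).$$

Since $J/\theta^2=O(\ell^4)$, we obtain $\theta G_{j_0}=O(\Delta)$. Also $s_{j_0}=O(\Delta)$, so $g_{j_0}=O(\Delta)$ by (6). Finally apply (4) and (5) with $j=j_0$ and $\mathcal I=[k]$, and use $b\le w$. ∎

**Proof of Theorem 6.1.** Apply Lemma A.6 with $w=M_{\rm top}+\gamma$ and $b=M_{\rm top}$. It bounds the expected loss after $\tau(M_{\rm top})$ by $O(\Delta)$. Every earlier pull begins with index at least $M_{\rm top}$. By Lemma A.3, those pulls lose at most $k(1+\Lambda)$ in total. ∎

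**Proof of Theorem 6.2.** Put $w=\min\{V_i,V_j\}$ and $\gamma=\sqrt{(\epsilon+k\Lambda^5)/n}$. We must show that $P(n,S)\ge wn-O(\gamma n)$, which is trivial if $2\gamma\ge w$.

Otherwise Lemma A.6 applies, by Fact A.1(b), and gives a level $b\ge w-2\gamma$. Since $\gamma\ge n^{-1/2}$, we have $\ln(4/\gamma)=O(\Lambda)$ and so $\Delta=O(\gamma n)$. By Lemma A.4, the rounds up to $\tau(b)$ lose $O(k\Lambda+\sqrt{k\Lambda n})=O(\gamma n)$ relative to $b$. Thus $P(n,S)\ge bn-O(\gamma n)\ge wn-O(\gamma n)$. ∎

### A.5 The Public-Information Guarantee

**Proof of Theorem 5.1.** Write $M=M_{\rm top}$. Let $N$ be the length of the fallback run, with $N=0$ if it never starts. The opening offers lose at most $k$ relative to $M$. Robustness then follows from Theorem 4.2, applied conditionally on $N$.

Call the two top arms $i$ and $j$. Conditionally on $N=\nu\ge1$, the fallback is a play of Ratchet+Offers in which the earlier histories serve as signals. Let $\epsilon(\nu)$ be the sum of the two arms' supremum gains from deviating in that play, and let $\epsilon(0)=0$. Since $N$ is announced, an arm can combine deviations for different values of $\nu$. Hence $\mathbb E[\epsilon(N)]\le2\epsilon$.

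The margin gives $\phi_i(M)\ge\gamma\phi_i(0)/(M+\gamma)\ge\gamma/2$, and likewise for $j$. So $V_i=V_j=M$. By Theorem 6.2, the conditional loss in the fallback is

$$O\!\left(\sqrt{\nu\epsilon(\nu)}+\sqrt{k\nu}\ln^{5/2}(2\nu)\right)\le\frac{\gamma\nu}2+O\!\left(\frac{\epsilon(\nu)+k\ln^5(2k/\gamma)}\gamma\right).$$

For the first term this is AM–GM. The second term is at most $\gamma\nu/4$ once $\nu$ exceeds a large constant times $(k/\gamma)^4$. For smaller $\nu$ we have $\ln(2\nu)=O(\ln(2k/\gamma))$, and AM–GM applies again. The expected fallback loss $L$ therefore satisfies

$$L\le\frac\gamma2\,\mathbb E[N]+O\!\left(\frac{\epsilon+k\ln^5(2k/\gamma)}\gamma\right).\tag{7}$$

Let $T_i$ be arm $i$'s expected number of fallback pulls, and let $L_i\ge0$ be the expected sum of $M-x_t$ over them. By Fact A.1(d) and the margin, its expected fallback payoff is at most $\phi_i(M)(T_i+L_i/\gamma)$.

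Instead of losing its opening offer, the arm could output $M$ until the end. This costs at most $B$ in the round where it would have lost, and gives it at least $N$ further pulls. Dividing the resulting incentive constraint by $\phi_i(M)\ge\gamma/2$ gives

$$\mathbb E[N]\le T_i+(L_i+2B+2\epsilon)/\gamma.$$

Add the same inequality for $j$, and use $T_i+T_j\le\mathbb E[N]$ and $L_i+L_j\le L$. We get $\gamma\,\mathbb E[N]\le L+4B+4\epsilon$. Substituting into (7) bounds $L$ as required. The total loss is at most $k+L$. ∎

### A.6 Existence

**Proof of Theorem 6.3.** With linear costs, payoffs are nonnegative and $u_i=(1+\mu_i)T_i-X_i$. Here $T_i$ and $X_i$ are arm $i$'s expected number of pulls and expected total output.

*Case $k_{\rm top}\ge2$.* Let one arm $i$ deviate from $S^*$. Under Top-Offer, another top arm never loses its offer, so the fallback does not start. The deviator can gain only in the round in which it loses its offer, and it gains at most $1$.

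Under Ratchet, another top arm always has index above $M_{\rm top}$. Lemma A.3 with $p=M_i$ gives $X_i\ge M_iT_i-1-\Lambda$. By (S1), outputs below the cap can only lower arm $i$'s index sequence. The other arms' index sequences are fixed, so $T_i$ cannot increase. The gain is at most $1+\Lambda$.

Under Ratchet+Offers, every offer has a price above the largest index, and hence above $M_{\rm top}$. Each offer therefore lasts one round, and offers occupy at most $2k+\sqrt{kn}$ rounds. The ordinary pulls form a run of Ratchet shortened by at most that number. So the gain is $o(n)$.

*Case $k_{\rm top}=1$.* Let $i$ be the top arm. Put $m=\mu_i$ if it is honest, and $m=0$ otherwise. Let $\eta=\sqrt{\Lambda/n}$ and $y=\max\{M_{\text{top-1}}+\eta,m\}$. For large $n$, arm $i$ has a policy with mean exactly $y$. Let it use that policy at every pull, and let all other arms output their caps.

Whatever the others do, $\lambda_i$ stays at least $y$ with probability at least $1-1/n$. On that event, each other arm loses every offer at once and receives at most $(1+\Lambda)/\eta$ ordinary pulls, by Lemma A.3. So no other arm can earn more than $o(n)$, and arm $i$ earns $(1+\mu_i-y)n-o(n)$.

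Whatever arm $i$ does, $\tau(M_{\text{top-1}})=n$. Lemma A.4 gives $X_i\ge M_{\text{top-1}}T_i-o(n)$, and we also have $X_i\ge mT_i$. So arm $i$ cannot earn more than $(1+\mu_i-y)n+o(n)$. ∎

### A.7 Limits

**Proof of Theorem 7.1.** Let $W=\max\{\mu^*_{\mathcal H},M_{\text{top-1}}\}$. Assume $W<M_{\rm top}$, since otherwise there is nothing to prove. Let $i$ be the unique top arm and fix $y\in(W,M_{\rm top})$. Even if arm $i$ is honest, it has a policy with mean exactly $y$.

Suppose it deviates to using this policy at every pull. To everyone else it then looks like an honest arm with mean $y$ that exerts no effort. Let $T$ be its expected number of pulls. Robustness on that instance gives $yT+M_{\text{top-1}}(n-T)\ge yn-o(n)$, so $T=n-o(n)$. Every $o(n)$-equilibrium $S$ therefore has

$$u_i(S)\ge(1+\mu_i-y)n-o(n).\tag{8}$$

With $T_i$ and $X_i$ as in Section A.6,

$$P(n,S)\le X_i+(1+\mu_i)(n-T_i)=(1+\mu_i)n-u_i(S)\le yn+o(n).$$

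Let $y\downarrow W$. ∎

**Proof of Theorem 7.2.** We use a change of measure in the manner of Lai and Robbins (1985). Take two arms with cap $1/2$, and $k-2$ honest arms whose reward and cap both equal $1/4$. Fix any profile and one of the latter arms, $j$. Let $s=\lfloor(c/2)\log_2n\rfloor$, and let $p$ be the probability that $j$ is pulled at most $s$ times.

Replace $j$ by an honest arm that exerts no effort and whose reward is $1/4$ or $1$ with equal probability. Its mean is $5/8$. With probability $2^{-s}$, its first $s$ rewards all equal $1/4$. So in the new instance it is pulled at most $s$ times with probability at least $2^{-s}p$.

Each pull of another arm loses at least $1/8$ against this mean. Hence $2^{-s}p(n-s)/8=O(n^{1-c})$, which gives $p=o(1)$. In the original instance, each of the $k-2$ low arms thus receives at least $(1-o(1))s$ pulls in expectation. Each such pull loses $1/4$. ∎

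**Proof of Theorem 7.3.** Take three arms whose rewards are identically $0$, with caps $1$, $1/2$ and $\eta$. Only arm 3 is honest. Let $S$ be the prescribed profile. Let $S'$ be the profile prescribed when arm 2's cap is lowered to $\eta$. The two profiles differ only in arm 2's strategy, and $S'$ is feasible in the original instance.

Under $S'$, arms 1 and 3 face the same situation as in the modified instance, so they $o(n)$-best respond. By Theorem 7.1 applied to that instance, $P(n,S')\le\eta n+o(n)$.

It remains to check arm 2. A pulled arm earns $1-x_t\ge0$, so $u_1(S)+u_2(S)+P(n,S)\le n$. By assumption $P(n,S)\ge n/2-o(n)$, and (8) with $y\downarrow1/2$ gives $u_1(S)\ge n/2-o(n)$. Thus $u_2(S)=o(n)$. Since $S$ is an $o(n)$-equilibrium, no strategy earns arm 2 more than $o(n)$ against $S_{-2}=S'_{-2}$. As $u_2(S')\ge0$, the profile $S'$ is an $o(n)$-equilibrium of the original instance. ∎

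## Appendix B: Useful Theorems

**Theorem B.1 (Chernoff Bound).** Let $Z$ be a sum of independent $[0,1]$ variables with $\mathbb E[Z]=m$, and let $a>0$. Each of $\Pr(\sqrt Z\ge\sqrt m+a)$ and $\Pr(\sqrt Z\le\sqrt m-a)$ is at most $e^{-a^2}$.

*Proof.* Assume $m>0$. The standard Chernoff bound for either tail at a threshold $t\ge0$ is $\exp(-(t\ln(t/m)-t+m))$. From $\ln u\le u-1$ we get $t\ln(t/m)\ge2t-2\sqrt{mt}$. So $t\ln(t/m)-t+m\ge(\sqrt t-\sqrt m)^2$. ∎

**Theorem B.2.** Let $Z_t$ be a random walk from $Z_0=0$ whose i.i.d. steps are at most $1$ and have mean at least $\eta>0$. Then $\Pr(Z_t>0\text{ for all }t\ge1)\ge\eta$.

*Proof.* This is the classical duality argument (Feller 1971, Chapter XII). Reversing the first $t$ steps shows that

$$p_t:=\Pr(Z_1,\dots,Z_t>0)=\Pr\Big(Z_t>\max_{0\le s<t}Z_s\Big).$$

Each new record raises the maximum by at most $1$. Hence $\sum_{t=1}^{T}p_t\ge\mathbb E[Z_T]\ge\eta T$. The sequence $p_t$ is nonincreasing, so its limit is at least $\eta$. ∎
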